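# Optimal Filter Banks for Subgraphs: Partition Filters and Sharp Performance Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Filtering a graph signal that is visible on only $N_0$ nodes calls for a bank of operators supported on those nodes. We determine how well the best bank of $m$ operators approximates the oracle least squares filters of stationary signals. If the Chebyshev coefficients of the spectra decay like $\rho^{-j}$, the optimal worst-case error is
$$\exp\Big(-\Big(\frac{3}{2\pi^2}+o(1)\Big)\log\rho\,\log^2 m\Big)$$
for every budget $m=\alpha N_0^\beta$ with $0<\beta<2$. An explicit bank indexed by integer partitions achieves this bound on every graph. For $\beta<1$, the constant is also exact for random node subsets of tori, and the analogous law for diffusion spectra is exact on every graph of polynomial growth. On each individual subset of a bounded-degree graph, partition banks are optimal up to constant factors in the size and in the error exponent. In contrast, the error of the distance-based subgraph filter free algebra on long cycles decays more slowly than every power of $m$.

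## I. Introduction

Polynomial filters are a basic tool of graph signal processing because they need few parameters. On a graph of any size, $m$ Chebyshev polynomials of the shift operator approximate an analytic frequency response with error $O(e^{-cm})$ [2]. This presumes that the signal is available at every node.

Zhang, Ji, Zhao, Wen and Tay [1] formulated *subgraph filter learning* (SFL) for signals available only on a subset $U$ of $N_0$ nodes. The filter is a linear combination of $m$ prescribed operators on $U$, subject to a budget $m\le\alpha N_0^\beta$ with $0<\beta\le2$. They proposed the *subgraph filter free algebra* (SFFA), spanned by products of distance-based Laplacians, and found it effective in experiments. Their approximation bound, however, concerns the space of all $k$-hop operators, whose dimension is at least $N_0$. This leaves open what accuracy a given budget allows and which bank attains it.

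We answer both questions for stationary signals with analytic spectra. Our contributions are the following.

- We construct *partition filter banks*. They reach accuracy $\varepsilon$ with $\exp(O(\sqrt{\log(1/\varepsilon)}))$ operators, whatever the graph and the subset (Theorem 1).
- We prove a converse against all banks, with the same leading constant, for every $0<\beta<2$ (Theorem 2). We also prove converses for random subsets (Theorem 3) and for each individual subset (Theorem 4) of any bounded-degree graph.
- We determine the true dimension of the distance-based SFFA on random subsets of large graphs, which [1] only bounds from above. We show that this algebra is far from optimal on cycles (Theorem 5).

### A. Related Work

*1) Filtering under partial observation:* Ji, Tay and Kahn [3] relate subgraph operators to ambient filters through an operator loss. Stationary graph signals and their linear prediction are studied in [4], [5]. Neumann series for regression with missing values appear in [6].

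*2) Widths of parametric families:* The error of the best bank is a Kolmogorov width. Improving on Cohen and DeVore [7], Li and Zhang [8, Thms. 1.3, 1.4] proved that holomorphic maps send sets with exponentially decaying widths to sets with widths $O(e^{-c\log^2m})$, for some $c>0$. They also constructed an abstract map attaining this order. The order of our upper bound for analytic spectra is thus an instance of their theorem.

Symmetrized operator products occur as Taylor coefficients in Bachmayr and Cohen [9], and related index sets are counted in [10], [11]. As [9] shows, linear relations among these products can make the true width much smaller than a term count suggests. General results therefore give no lower bound for SFL. The exact constant and the converses are the main new results here.

*3) Anticoncentration and integrality:* For random subsets we iterate the Kolmogorov–Rogozin inequality [12]. Reduction to linear anticoncentration is a familiar idea in the polynomial Littlewood–Offord problem [13]. The general bounds [14], [15] are designed for polynomials with many disjoint monomials relative to their degree, which ours need not have. Our use of integer determinants follows an idea of Lück [16].

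*Organization of the paper.* Section II states the problem and Section III constructs the banks. Section IV gives the converse bounds, and Section V compares with the SFFA. The longer proofs are in the appendices.

*Notations.* Matrices are boldface, $\mathbf X_{UU}$ is a principal submatrix, and $\|\cdot\|$ is the operator norm. On $U\times U$ matrices we use $\|\mathbf X\|_U=\|\mathbf X\|_F/\sqrt{N_0}\le\|\mathbf X\|$, and $\operatorname{dist}$ refers to this norm. The graph distance is $d_G$, and $\operatorname{vol}(R)$ is the largest number of nodes in a ball of radius $R$. Logarithms are natural.

## II. The Filter Bank Design Problem

### A. Problem Formulation

Let $G$ be a connected, undirected, unweighted graph with node set $V$, $|V|=N$, Laplacian $\mathbf L$ and maximum degree $\Delta\ge2$. The shift $\mathbf S=\mathbf I-\mathbf L/\Delta$ has spectrum in $[-1,1]$. Let $T_j$ be the Chebyshev polynomials of the first kind.

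Fix $\kappa>1$, $C_0\ge1$ and a nondecreasing function $a:[1,\infty)\to(0,\infty)$ with $a(x\log x)/a(x)\to1$. Iterating this condition shows that $a(x)=x^{o(1)}$, and that $a(x')\sim a(x)$ whenever $x'/x$ lies between two fixed powers of $\log x$. Put $w(0)=0$ and $w(j)=j\,a(j)$.

**Assumption 1.** The input $\mathbf x$ and output $\mathbf y$ satisfy $\mathbb E[\mathbf x\mathbf x^\top]=p(\mathbf S)$ and $\mathbb E[\mathbf y\mathbf x^\top]=q(\mathbf S)$, where $p=\sum_jp_jT_j$ and $q=\sum_jq_jT_j$ are real and
$$|p_j|,|q_j|\le C_0e^{-w(j)},\qquad \kappa^{-1}\le p\le1\ \text{ on }[-1,1].$$

Every such pair is realized by a Gaussian $\mathbf x$ and $\mathbf y=(q/p)(\mathbf S)\mathbf x$. The risk $\mathcal R(\mathbf F)=\mathbb E\|\mathbf y_U-\mathbf F\mathbf x_U\|_2^2$ is minimized by the oracle filter
$$\mathbf F^*=q(\mathbf S)_{UU}\,\big(p(\mathbf S)_{UU}\big)^{-1},$$
and
$$\kappa^{-1}\|\mathbf F-\mathbf F^*\|_U^2\le\frac{\mathcal R(\mathbf F)-\mathcal R(\mathbf F^*)}{N_0}\le\|\mathbf F-\mathbf F^*\|_U^2.\tag{1}$$

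We identify a bank with its span $\mathcal W$. It may depend arbitrarily on $G$, $U$ and the constants above, but not on the unknown pair $(p,q)$.

**Definition 1.** The error of a bank and the optimal error under budget $m$ are
$$\mathcal E(\mathcal W)=\sup_{(p,q)}\operatorname{dist}(\mathbf F^*,\mathcal W),\qquad E_m(G,U)=\inf_{\dim\mathcal W\le m}\mathcal E(\mathcal W).$$

By (1), $\mathcal E(\mathcal W)^2$ is, within a factor $\kappa$, the worst-case approximation error per node in the risk decomposition of [1, Sec. IV]. No amount of training data removes it. Our results are expressed through
$$\Psi(m)=\frac{3}{2\pi^2}\,a(\log m)\log^2m .$$

### B. Two Examples

*Analytic spectra* correspond to $a\equiv\log\rho$ with $\rho>1$. After scaling, and with suitable constants, this class contains the Gaussian Markov random field example of [1, Sec. II-C].

*Diffusion spectra* correspond to $a(x)=\log(2+x/x_0)$. The $j$th Chebyshev coefficient of the heat kernel $e^{-t\mathbf L}$ is at most $2(t\Delta/2)^j/j!$. With suitable constants, this class therefore contains white noise plus mixtures of heat kernels with $0\le t\Delta\le x_0/2$.

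## III. Partition Filter Banks

### A. Preliminaries

Our primitives are $\mathbf S_j=T_j(\mathbf S)_{UU}$, so that $\mathbf S_0=\mathbf I$ and $\|\mathbf S_j\|\le1$. The entry $T_j(\mathbf S)_{xy}$ vanishes if $d_G(x,y)>j$. Hence $\mathbf S_j$ is a $j$-hop operator in the sense of [1]. Since $T_j$ has leading coefficient $2^{j-1}$,
$$T_j(\mathbf S)_{xy}=\tfrac12(2/\Delta)^j\,\#\{\text{shortest paths from }x\text{ to }y\}\quad\text{if }d_G(x,y)=j\ge1.\tag{2}$$

A *partition* $\lambda$ is a finite multiset of positive integers $\lambda_1,\dots,\lambda_r$, called its parts, with sum $|\lambda|$. By the Hardy–Ramanujan theorem [17], the number of partitions of $K$ satisfies
$$\log\operatorname{par}(K)\sim\pi\sqrt{2K/3}.\tag{3}$$

### B. Construction

**Definition 2 (Partition filter).** Let $\mathbf B_\emptyset=\mathbf I$ and
$$\mathbf B_\lambda=\sum_{(j_1,\dots,j_r)}\mathbf S_{j_1}\cdots\mathbf S_{j_r},$$
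where the sum runs over the distinct orderings of the parts of $\lambda$.

These filters obey the recursion $\mathbf B_\lambda=\sum_j\mathbf S_j\mathbf B_{\lambda\setminus j}$ over the distinct part sizes $j$. They satisfy $\|\mathbf B_\lambda\|\le2^{|\lambda|}$ and
$$\Big(\sum_{j\ge1}c_j\mathbf S_j\Big)^r=\sum_{\lambda\text{ with }r\text{ parts}}c_{\lambda_1}\cdots c_{\lambda_r}\mathbf B_\lambda.\tag{4}$$
If $u,v\in U$ and $d_G(u,v)=|\lambda|$, the triangle inequality gives
$$(\mathbf B_\lambda)_{uv}=\sum_{x_0,\dots,x_r}\ \prod_{k=1}^rT_{j_k}(\mathbf S)_{x_{k-1}x_k}.\tag{5}$$
Here the sum runs over *chains*: sequences $u=x_0,\dots,x_r=v$ in $U$ that lie in this order on a shortest path, and whose gaps $j_k=d_G(x_{k-1},x_k)$ form an ordering of $\lambda$.

**Definition 3 (Partition banks).** Let
$$\mathcal P_K=\operatorname{span}\{\mathbf S_i\mathbf B_\lambda: i+|\lambda|\le K\}.$$
For $K\ge2$, put $J=\lceil\sqrt K/\log^2K\rceil$. Let $\mathcal B_K\supseteq\mathcal P_K$ be spanned by those $\mathbf S_i\mathbf B_\lambda$ for which $i\le K$, $\lambda$ has at most $K^2$ parts, and the parts exceeding $J$ sum to at most $K$.

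Neither bank depends on $a$, $C_0$ or $\kappa$.

### C. Expressiveness and Dimension

**Theorem 1 (Achievability).** *For every large $m$ there is a $K$ such that, for every graph $G$ and nonempty subset $U$,*
$$\dim\mathcal B_K\le m,\qquad\mathcal E(\mathcal B_K)\le e^{-(1-o(1))\Psi(m)}.$$
*The $o(1)$ term, as $m\to\infty$, depends only on $a,C_0,\kappa$.*

*Proof.* The bank $\mathcal B_K$ has at most $(K+1)^2(K^2+1)^J\operatorname{par}(K)$ generators. Take the largest $K$ for which this number is at most $m$. Since $J\log K=o(\sqrt K)$, (3) gives $K\sim\frac{3}{2\pi^2}\log^2m$.

Write $1-p=\sum_jh_jT_j$ and set
$$\mathbf H(z)=\sum_{j\le J}h_j\mathbf S_j+\sum_{j>J}h_jz^j\mathbf S_j,\qquad R=\exp\big(a(J)-K^{-1/4}\big).$$
Then $\|\mathbf H(1)\|\le1-1/\kappa$. For large $K$ we have $R\ge e^{a(1)/2}$, and for $|z|\le R$,
$$\|\mathbf H(z)-\mathbf H(1)\|\le2C_0\sum_{j>J}e^{-jK^{-1/4}}\le2C_0K^{1/4}e^{-JK^{-1/4}}\le\frac1{2\kappa}.$$
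Hence $\sum_{s=0}^{K^2}\mathbf H(z)^s=\sum_k\boldsymbol\Phi_kz^k$ has norm at most $2\kappa$ on this disc. Cauchy's estimate gives $\|\boldsymbol\Phi_k\|\le2\kappa R^{-k}$, so
$$\Big\|\big(p(\mathbf S)_{UU}\big)^{-1}-\sum_{k\le K}\boldsymbol\Phi_k\Big\|\le\kappa e^{-K^2/\kappa}+\frac{2\kappa R^{-K}}{R-1}.$$
Also $\|q(\mathbf S)_{UU}-\sum_{i\le K}q_i\mathbf S_i\|\le C_0R^{-K}/(R-1)$.

By (4), $\boldsymbol\Phi_k$ is a real combination of filters $\mathbf B_\lambda$ with at most $K^2$ parts, whose parts exceeding $J$ sum to $k$. Thus $(\sum_{i\le K}q_i\mathbf S_i)(\sum_{k\le K}\boldsymbol\Phi_k)$ lies in $\mathcal B_K$. Both factors are uniformly bounded, so this product is within $O(e^{-K^2/\kappa}+R^{-K})$ of $\mathbf F^*$. Finally, $K\log R\sim\Psi(m)=o(K^2)$. ∎

## IV. Performance Risk Bounds

We now bound the error of arbitrary banks from below. Proofs are in Appendices A–D. The starting point is that every accurate bank must nearly contain the partition filters.

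**Lemma 1.** *There is $C_1=C_1(\kappa)$ with the following property. Suppose $\mathcal E(\mathcal W)\le e^{-L}$ for an integer $L\ge1$. Then for all $i\ge0$, $\vartheta>0$ and $\lambda$ with $r\le L$ parts,*
$$\operatorname{dist}(\mathbf S_i\mathbf B_\lambda,\mathcal W)\le2e^{-(1-\vartheta)L+w(i)}\prod_{k=1}^r\frac{C_1\lambda_k^2\,e^{w(\lambda_k)}}{\vartheta}.$$

The converses thus reduce to showing that many partition filters are quantitatively independent.

**Theorem 2 (Optimal error under a budget).** *Fix $\alpha>0$ and $0<\beta<2$, and let $m=\lfloor\alpha N_0^\beta\rfloor$. As $N_0\to\infty$,*
$$\sup_{(G,U):\,|U|=N_0}E_m(G,U)=e^{-(1+o(1))\Psi(m)}.$$
*The lower bound is attained by graphs of maximum degree four.*

The range of $\beta$ cannot be enlarged, because $N_0^2$ operators span all filters. For analytic spectra, the theorem says that accuracy $\rho^{-K}$ costs $\operatorname{par}(K)^{1+o(1)}$ parameters.

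The same cost arises for typical subsets. Call $U$ a *$\gamma$-random subset* if it contains each node independently with probability $\gamma$.

**Theorem 3 (Random subsets).** *Fix $\Delta$, $\gamma\in(0,1)$ and $\eta>0$. Let $m$ be large, and let $G$ have maximum degree $\Delta$ and*
$$N\ge m^{1+\eta}\operatorname{vol}(\log^2m).\tag{6}$$
*With probability at least $1-e^{-m}$, a $\gamma$-random subset satisfies*
$$1-o(1)\le\frac{\log(1/E_m(G,U))}{\Psi(m)}\le1+\frac{2\log\Delta}{a(\log m)}+o(1),$$
*uniformly in $G$. If $G$ is a torus $\mathbb Z_\nu^d$, including a cycle, the term $2\log\Delta/a(\log m)$ can be omitted.*

Since $\operatorname{vol}(R)\le2\Delta^R$, condition (6) holds on every connected bounded-degree graph when $m\le\exp(c\sqrt{\log N})$. For graphs of polynomial growth it holds almost up to $m=N$.

**Corollary 1.** *Suppose $\operatorname{vol}(R)\le CR^d$ for $R\ge1$, with $C,d$ fixed. Let $m=\lfloor N^\beta\rfloor$ with $0<\beta<1$. With probability tending to one, a $\gamma$-random subset has $\log(1/E_m)=\Theta(\Psi(m))$. Moreover, $\log(1/E_m)\sim\Psi(m)$ if $G$ is a torus, or if $a$ is unbounded, as it is for diffusion spectra.*

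For a particular subset the optimal error may be much smaller. Partition banks adapt to this, because their dimension drops accordingly.

**Theorem 4 (Optimality for each subset).** *Let $a\equiv\log\rho$. There are $c,C>0$ depending on $\rho,C_0,\kappa$, and $C'$ depending also on $\Delta$, such that for every $G$ and nonempty $U$:*

1. *$\mathcal E(\mathcal P_K)\le Ce^{-cK}$ for all $K$;*
2. *if $K\ge\max\{1,\log N_0\}$ and $m\le\frac12\dim\mathcal P_K$, then $E_m(G,U)\ge e^{-C'K}$.*

Consequently, suppose some bank of dimension $m$ has error $\varepsilon>0$ below a fixed negative power of $N_0\ge2$. Then a partition bank of dimension less than $2m$ has error $O(\varepsilon^{c/C'})$. By Theorem 1, every polynomial budget reaches such accuracies for large $N_0$.

**Remark 1.** If $U=V$, then $\dim\mathcal P_K\le K+1$, and part 1 recovers the classical rate $e^{-cm}$. In general $\dim\mathcal P_K\le N\operatorname{vol}(K)$. For the graphs of Corollary 1, a budget $N^\beta$ with $\beta>1$ therefore gives error $O(\exp(-cN^{(\beta-1)/d}))$. The threshold $\beta=1$ in that corollary is thus sharp.

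**Remark 2.** The converses concern linear banks, as in [1]. Truncating $p$ and $q$ at degree $K$ in the formula for $\mathbf F^*$ gives a nonlinear family with $2K+2$ parameters and error $O(e^{-w(K)})$. Theorems 2 and 3 therefore also measure the cost of requiring linearity in the parameters.

## V. Comparison with the Distance-Based SFFA

The distance-$j$ subgraph of [1] joins the pairs of $U$ at ambient distance $j$. Let $\mathbf Z_j$ be its adjacency matrix, Laplacian or normalized Laplacian. Let $\mathscr A_{k,r}$ be the span of all words of length at most $r$ in $\mathbf Z_1,\dots,\mathbf Z_k$. The number of these words, $m=\sum_{l=0}^rk^l$, is called the formal dimension.

**Theorem 5.** *Fix $k,r\ge1$, $\Delta$ and $\gamma\in(0,1)$. For a $\gamma$-random subset, the following hold with probability tending to one as $N\to\infty$.*

1. *On every $G$ of maximum degree $\Delta$, $\dim\mathscr A_{k,r}=m$.*
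2. *On the cycle, with $a\equiv\log\rho$, we have $\mathcal E(\mathscr A_{k,r})\ge e^{-C\min\{k,r\}}$, where $C$ depends only on $\rho,\kappa,\gamma$.*

The proof is in Appendix E. Since $m\ge k^r$, we have $\min\{k,r\}=O(\log m/\log\log m)$. On long cycles, every choice of $(k,r)$ therefore has error at least $m^{-O(1/\log\log m)}$. A partition bank of the same size has error at most $m^{-c\log m}$. On a cycle, $\mathbf S_j$ is half the distance-$j$ adjacency matrix for $1\le j<N/2$, so the gain comes from selecting and symmetrizing words.

## VI. Conclusion

We determined the optimal worst-case error of subgraph filter banks, including the leading constant in its exponent, for every subquadratic polynomial budget. The answer is governed by the partition function, and symmetrized products of restricted Chebyshev filters attain it.

The results require joint stationarity and decaying spectral coefficients, which is stronger than the assumption in [1]. Two questions about random subsets remain open: the exact constant for analytic spectra on graphs other than tori, and the value of the optimal error on expanders at polynomial budgets.

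## Appendix A: Proof of Lemma 1 and Two Auxiliary Lemmas

*Proof of Lemma 1.* Put
$$\sigma=\frac{\kappa+1}{2\kappa},\qquad\delta=\frac12\min\Big\{\frac14,\frac{\kappa-1}{\kappa+1}\Big\},\qquad b_j=\delta j^{-2}e^{-w(j)}\quad(j\ge1).$$
Let $(c_j)$ be finitely supported with values in $[-1,1]$, and let $z\in[-1,1]$. Since $\sum_jb_j\le2\delta$, the pair
$$p=\sigma\Big(1-z\sum_jc_jb_jT_j\Big),\qquad q=\sigma e^{-w(i)}T_i$$
satisfies Assumption 1. Its oracle filter is
$$e^{-w(i)}\mathbf S_i(\mathbf I-z\mathbf X)^{-1},\qquad\mathbf X=\sum_jc_jb_j\mathbf S_j,\quad\|\mathbf X\|\le\tfrac14.\tag{7}$$

Choose a real linear functional $\varphi$ of norm at most one for $\|\cdot\|_U$, vanishing on $\mathcal W$, with $\varphi(\mathbf S_i\mathbf B_\lambda)=\operatorname{dist}(\mathbf S_i\mathbf B_\lambda,\mathcal W)$. By (7), the polynomial $g(z)=\sum_{s=0}^Lz^s\varphi(\mathbf S_i\mathbf X^s)$ satisfies
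$$\max_{[-1,1]}|g|\le e^{w(i)-L}+4^{-L}\le2e^{w(i)-L}.$$
Bernstein's growth inequality for polynomials of degree at most $L$ gives, for complex $z$,
$$|g(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^L\max_{[-1,1]}|g|\le e^{L|z|}\max_{[-1,1]}|g|.$$
Cauchy's estimate on $|z|=\vartheta$ yields
$$|\varphi(\mathbf S_i\mathbf X^r)|\le2\vartheta^{-r}e^{w(i)-(1-\vartheta)L}.$$

Now take $c_j=\cos\phi_j$ for the part sizes $j$ of $\lambda$, and $c_j=0$ otherwise. All monomials in (4) have degree $r$, so only the monomial of $\lambda$ contains the harmonic $\exp(\mathrm i\sum_k\phi_{\lambda_k})$. The corresponding Fourier coefficient of $\varphi(\mathbf S_i\mathbf X^r)$ is $2^{-r}\varphi(\mathbf S_i\mathbf B_\lambda)\prod_kb_{\lambda_k}$. It obeys the same bound, which proves the lemma with $C_1=2/\delta$. ∎

**Lemma 2.** *Let $n$ be large, $t=\log n$ and $\ell=\lceil\log^2t\rceil$. There is a set $\Lambda$ of $n$ partitions with a common sum $K\le(1+o(1))\frac{3}{2\pi^2}t^2$ and a common number $r\le t\ell$ of parts. All parts lie in $[t/\ell,t\ell]$, and no size occurs more than $\ell^2$ times in a partition.*

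*Proof.* Fix $\zeta\in(0,1)$ and let $K_0=\lceil(1+\zeta)\frac{3}{2\pi^2}t^2\rceil\le t^2$. From each partition of $K_0$, delete all parts whose size is below $t/\ell$, is above $t\ell$, or occurs more than $\ell^2$ times.

Applied in this order, each rule removes at most $t/\ell$ distinct sizes. A removed size and its multiplicity have at most $K_0^2$ possible values. The deletion map is therefore at most $(K_0^2+1)^{3t/\ell}=e^{o(t)}$-to-one.

By (3) and the pigeonhole principle, at least $e^{(\sqrt{1+\zeta}-o(1))t}\ge n$ images share the same sum $K\le K_0$ and the same number $r$ of parts. Here $r\le K\ell/t\le t\ell$. Let $\zeta\to0$ slowly. ∎

For $\theta\in\mathbb R^\Lambda$, write $\mathbf B(\theta)=\sum_{\lambda\in\Lambda}\theta_\lambda\mathbf B_\lambda$.

**Lemma 3.** *Let $t=\log m\to\infty$. Let $\Lambda$ consist of $m+1$ partitions, each with sum at most $(1+o(1))\frac{3}{2\pi^2}t^2$, and with largest part and number of parts $O(t\log^2t)$. Suppose $\Gamma\ge0$ and*
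$$\|\mathbf B(\theta)\|_U\ge e^{-\Gamma}\|\theta\|_\infty\quad\text{for all }\theta.$$
*Then $\log(1/E_m)\le(1+o(1))(\Psi(m)+\Gamma)$.*

*Proof.* Fix $\vartheta\in(0,1/2)$ and put $L=\lceil(\Psi(m)+\Gamma)/(1-2\vartheta)\rceil$. For large $m$, this exceeds the number of parts of every $\lambda\in\Lambda$.

Suppose $\dim\mathcal W\le m$ and $\mathcal E(\mathcal W)\le e^{-L}$. Some $\theta$ with $\|\theta\|_\infty=1$ has $\mathbf B(\theta)\perp\mathcal W$. For each $\lambda\in\Lambda$,
$$\sum_kw(\lambda_k)\le|\lambda|\,a(\max_k\lambda_k)\le(1+o(1))\Psi(m),\qquad\sum_k\log\frac{C_1\lambda_k^2}{\vartheta}=O(t\log^3t).$$
Lemma 1 now gives
$$e^{-\Gamma}\le\|\mathbf B(\theta)\|_U\le\sum_{\lambda\in\Lambda}\operatorname{dist}(\mathbf B_\lambda,\mathcal W)\le e^{-(1-\vartheta)L+(1+o(1))\Psi(m)}.$$
This is false for large $m$. Hence $E_m\ge e^{-L}$, and $\vartheta$ was arbitrary. ∎

## Appendix B: Proof of Theorem 2

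Theorem 1 gives the upper bound on the error. For the lower bound, take $\Lambda,K,r$ from Lemma 2 with $n=\lceil\sqrt{m+1}\rceil$. Then $4K\le(1+o(1))\frac{3}{2\pi^2}\log^2m$.

*The graph.* Join the roots of two complete binary trees of depth $s=\lceil\log_2n\rceil$ by an edge. In each tree, index $n$ leaves by $\Lambda$ and attach a *leg* to each of them. A leg consists of layers $0,1,2,\dots$ of two nodes each. Consecutive layers are completely joined, and both nodes of layer $0$ are joined to the leaf.

In the left leg indexed by $\lambda$, put $r+1$ nodes into $U$. The first is in layer $0$, and the successive layer gaps are $2\lambda_1,\dots,2\lambda_r$. The leg ends at the layer of the last of these nodes, which we call $u_\lambda$. In the right leg indexed by $\mu$, do the same with gaps $2\mu_k+1$, ending at $v_\mu$.

This uses $2n(r+1)=m^{1/2+o(1)}$ nodes of $U$, which is at most $N_0$ because $\beta<2$. The remaining nodes of $U$ form a path attached to one root. The maximum degree is four.

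*Independence.* The layers $0$ of a left and a right leg are at distance $g=2s+3$. Define the partition
$$\nu(\lambda,\mu)=\{2\lambda_1,\dots,2\lambda_r,\ g,\ 2\mu_1+1,\dots,2\mu_r+1\}.$$
Removing one part $g$ and separating by parity recovers $(\lambda,\mu)$, so these $n^2$ partitions are distinct. Each has $2r+1$ parts and sum $4K+r+g$, which is the distance between any $u_\lambda$ and any $v_\mu$.

Exactly $2r$ nodes of $U$ are interior to shortest paths from $u_\lambda$ to $v_\mu$. A chain with $2r+1$ gaps must use all of them. By (5), the only one of our $n^2$ filters with a nonzero $(u_\lambda,v_\mu)$ entry is $\mathbf B_{\nu(\lambda,\mu)}$.

Two nodes $j$ layers apart on a leg are joined by $2^{j-1}$ shortest paths. By (2), each gap on a leg contributes $1/4$, and the central gap contributes $2^{-g-1}$. For any $m+1$ of these partitions, it follows that
$$\|\mathbf B(\theta)\|_U\ge4^{-2r}\,2^{-g-1}N_0^{-1/2}\|\theta\|_\infty.$$
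Lemma 3 applies with $\Gamma=o(\log^2m)$. ∎

## Appendix C: Proof of Theorem 3

The left inequality is Theorem 1. For the right one, take $\Lambda,K,r,t,\ell$ from Lemma 2 with $n=m+1$. Let $\xi_x$ be the indicator of $x\in U$.

For a random variable $Z$, let $\mathcal Q_h(Z)=\sup_x\mathbb P(Z\in[x,x+h])$. The Kolmogorov–Rogozin inequality [12] states that independent $Z_i$ satisfy
$$\mathcal Q_h\Big(\sum_iZ_i\Big)\le C\Big(\sum_i\big(1-\mathcal Q_h(Z_i)\big)\Big)^{-1/2}$$
with an absolute constant $C$. Hence there is $C_\gamma$ such that, for independent Bernoulli($\gamma$) variables and real coefficients with $|c_1|,\dots,|c_y|\ge2h$,
$$\mathbb P\Big(\Big|c_0+\sum_{i=1}^yc_i\xi_i\Big|\ge h\Big)\ge f(y):=\frac{\sqrt y}{\sqrt y+C_\gamma}.\tag{8}$$
Indeed, the complementary probability is $O_\gamma(y^{-1/2})$. For $y\ge1$ it is also at most $\max\{\gamma,1-\gamma\}$, by conditioning on all variables but one.

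The next lemma is the main step. Prescribing the nodes of a single chain would cost a probability exponentially small in $r$, which is too much. We use instead that all orderings of a partition carry the same coefficient.

**Lemma 4.** *Let $u=v_0,\dots,v_K=v$ be a shortest path. Suppose $\tau>0$ and*
$$\prod_{k=1}^rT_{s_k-s_{k-1}}(\mathbf S)_{v_{s_{k-1}}v_{s_k}}\ge\tau\quad\text{whenever }0=s_0<\dots<s_r=K.$$
*Then for each fixed $\theta$ with $\|\theta\|_\infty=1$,*
$$\mathbb P\big(u,v\in U,\ |\mathbf B(\theta)_{uv}|\ge2^{1-r}\tau\big)\ge\chi:=\gamma^2e^{-2C_\gamma\ell^2\sqrt r}=m^{-o(1)}.$$

*Proof.* In (5), sum over chains in $V$ and insert the factor $\xi_{x_1}\cdots\xi_{x_{r-1}}$. On the event $u,v\in U$, this gives $\mathbf B(\theta)_{uv}=Q(\xi)$. The polynomial $Q$ is multilinear and homogeneous of degree $r-1$, and involves neither $\xi_u$ nor $\xi_v$. Any two nodes in one monomial have distances from $u$ that differ by at least $t/\ell$.

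Choose $\lambda$ with $|\theta_\lambda|=1$. Let $\mathbf j=(j_1,\dots,j_k)$, $0\le k\le r-1$, be an initial segment of an ordering of $\lambda$, with partial sums $s_1,\dots,s_k$. Let $Q_{\mathbf j}$ be the derivative of $Q$ with respect to $\xi_{v_{s_1}},\dots,\xi_{v_{s_k}}$. Put
$$\chi_k=\min_{\mathbf j\text{ of length }k}\mathbb P\big(|Q_{\mathbf j}|\ge2^{k+1-r}\tau\big).$$
For $k=r-1$, $Q_{\mathbf j}$ is the coefficient of a single chain, so $\chi_{r-1}=1$.

Let $k\le r-2$. The $r-k$ unused parts have at least $(r-k)/\ell^2$ distinct sizes. These lie in a union of $\ell^2$ half-open intervals of length $t/\ell$. One interval therefore contains a set $I$ of $y=\lceil(r-k)/\ell^4\rceil$ such sizes. No monomial contains two of the variables $\xi_{v_{s_k+j}}$ with $j\in I$. Hence
$$Q_{\mathbf j}=Q'+\sum_{j\in I}\xi_{v_{s_k+j}}\,Q_{(\mathbf j,j)},$$
where neither $Q'$ nor any $Q_{(\mathbf j,j)}$ involves these $y$ variables.

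Let $Y$ count the $j\in I$ with $|Q_{(\mathbf j,j)}|\ge2^{k+2-r}\tau$. Then $Y\le y$ and $\mathbb EY\ge y\chi_{k+1}$. Condition on all variables outside these $y$, and then on those with a smaller coefficient. By (8), and because $f(x)/x$ is decreasing,
$$\mathbb P\big(|Q_{\mathbf j}|\ge2^{k+1-r}\tau\big)\ge\mathbb Ef(Y)\ge\frac{f(y)}y\,\mathbb EY\ge e^{-C_\gamma/\sqrt y}\chi_{k+1}.$$
Iterating gives
$$\log(1/\chi_0)\le C_\gamma\ell^2\sum_{s=2}^rs^{-1/2}\le2C_\gamma\ell^2\sqrt r.$$
The event $u,v\in U$ is independent of $Q$. Finally, $\ell^2\sqrt r=O(\sqrt t\log^5t)=o(t)$. ∎

*Completion of the proof.* For large $m$ we have $2K\le\log^2m$. Choose a maximal set of centers at pairwise distances greater than $2K$. By (6), their number satisfies
$$n_c\ge N/\operatorname{vol}(2K)\ge m^{1+\eta}.$$
Since $G$ is connected, we can fix a shortest path of length $K$ from each center. By (2), Lemma 4 applies with $\tau=2^{-r}(2/\Delta)^K$.

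For fixed $\theta$, the events in Lemma 4 depend on disjoint balls and are independent. By the Chernoff bound, at least $n_c\chi/2$ of them occur, except with probability $e^{-n_c\chi/8}$.

Take a net of the sphere $\|\theta\|_\infty=1$ with mesh $\zeta=2^{-r-K}\tau/(m+1)$ and at most $(3/\zeta)^{m+1}=e^{O(m\log^2m)}$ points. Since $n_c\chi\ge m^{1+\eta-o(1)}$, the preceding conclusion holds at all net points with probability at least $1-e^{-m}$.

Moving $\theta$ to a nearest net point changes each entry of $\mathbf B(\theta)$ by at most $(m+1)2^K\zeta=2^{-r}\tau$. Thus every $\theta$ on the sphere gives at least $n_c\chi/2$ entries of modulus at least $2^{-r}\tau$. As $N_0\le N$,
$$\|\mathbf B(\theta)\|_U\ge2^{-r}\tau\sqrt{\frac{\chi}{2\operatorname{vol}(2K)}}\;\|\theta\|_\infty\quad\text{for all }\theta.\tag{9}$$
Using $\operatorname{vol}(2K)\le2\Delta^{2K}$, Lemma 3 applies with $\Gamma=2K\log\Delta+o(t^2)$. This proves the general bound.

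On $\mathbb Z_\nu^d$ we have $\Delta=2d$, and (6) forces $\nu>2K$ for large $m$. Choose paths whose steps cycle through the $d$ positive coordinate directions. The number of shortest paths between the ends of a subpath of length $j$ is then the largest multinomial coefficient of order $j$ with $d$ classes. This is at least $d^j/(j+1)^d$. By (2), we may take $\tau=(2(K+1)^d)^{-r}$. Since $\operatorname{vol}(2K)\le(4K+1)^d$, (9) now gives $\Gamma=o(t^2)$. ∎

## Appendix D: Proof of Theorem 4

*Part 1.* Put $p_z=\sum_jp_jz^jT_j$, and define $q_z$ likewise. For $z=e^{\mathrm i\phi}$,
$$\operatorname{Re}p_z(\cos\psi)=\tfrac12\big[p(\cos(\psi+\phi))+p(\cos(\psi-\phi))\big]\ge1/\kappa.$$
The minimum principle extends this bound to $|z|\le1$. The derivative $\partial_zp_z$ is uniformly bounded on $[-1,1]$ for $|z|\le\sqrt\rho$. Hence $\operatorname{Re}p_z\ge1/(2\kappa)$ for $|z|\le R$, where $R\in(1,\sqrt\rho)$ depends only on $\rho,C_0,\kappa$.

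On this disc the Hermitian part of $p_z(\mathbf S)_{UU}$ is at least $\mathbf I/(2\kappa)$. Therefore
$$\mathbf F(z)=q_z(\mathbf S)_{UU}\big(p_z(\mathbf S)_{UU}\big)^{-1}$$
is analytic and uniformly bounded there, with $\mathbf F(1)=\mathbf F^*$. By (4), its $k$th Taylor coefficient is a real combination of the $\mathbf S_i\mathbf B_\lambda$ with $i+|\lambda|=k$. Truncation at order $K$ gives an element of $\mathcal P_K$ with error $O(R^{-K})$.

*Part 2.* Let $D=\dim\mathcal P_K\le N_0^2\le e^{2K}$. Choose a basis among the generators and multiply each element by $\Delta^K$. Since $\Delta^jT_j(\mathbf S)$ has integer entries, we obtain linearly independent integer matrices $\mathbf X_1,\dots,\mathbf X_D$. They satisfy $\|\mathbf X_k\|_U\le(2\Delta)^K$.

Their Frobenius Gram determinant is a positive integer. So the singular values of the matrix with columns $\operatorname{vec}\mathbf X_k$ have product at least one.

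Suppose $\dim\mathcal W\le D/2$ and $\mathcal E(\mathcal W)\le e^{-L}$ for an integer $L\ge K$. Lemma 1 with $\vartheta=1/2$, together with $\prod_k\lambda_k\le e^K$, gives $\operatorname{dist}(\mathbf X_k,\mathcal W)\le e^{-L/2+C_2K}$. Also $\sqrt{DN_0}\le e^{3K/2}$. Hence, for some constant $C_3\ge1$, all $D$ singular values are at most $e^{C_3K}$, and at least $D/2$ of them are at most $e^{-L/2+C_3K}$.

Taking the product gives $1\le e^{C_3KD-LD/4}$, that is, $L\le4C_3K$. Therefore $E_m\ge e^{-4C_3K-1}$. ∎

## Appendix E: Proof of Theorem 5

*Part 1.* Call $K=j_1+\dots+j_l$ the weight of the word $\mathbf Z_{j_1}\cdots\mathbf Z_{j_l}$. With probability tending to one, each word has a shortest path $v_0,\dots,v_K$ such that the nodes of $U$ within distance $K$ of $v_0$ are exactly
$$v_0,\ v_{j_1},\ v_{j_1+j_2},\ \dots,\ v_K.$$
Indeed, this pattern has probability bounded below at each center, and the number of disjoint balls tends to infinity.

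Suppose the words satisfy a nontrivial linear relation. Among the words occurring in it with the largest weight $K$, choose a shortest one. Consider the entry $(v_0,v_K)$ for its path.

Words of smaller weight vanish there. A word of weight $K$ can be nonzero there only if its partial sums are among those of the chosen word. By minimality, the chosen word is the only such word in the relation. Its entry is a product of nonzero numbers, a contradiction.

*Part 2.* By the law of large numbers, with probability tending to one, every indicator pattern on a window of fixed length occurs with at least half its expected frequency. We work on this event and pad all matrices with zeros outside $U$.

For the dependence on $k$, use the oracle $\rho^{-k-1}\mathbf S_{k+1}$ from (7). Suppose $u,u+k+1\in U$ and the $k$ nodes between them are missing. The oracle has entry $\rho^{-k-1}/2$ at this pair. For large $N$, every element of $\mathscr A_{k,r}$ has entry zero there. Such pairs have frequency at least $\gamma^2(1-\gamma)^k/2$, so $\mathcal E(\mathscr A_{k,r})\ge e^{-Ck}$.

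For the dependence on $r$, use the oracle $\mathbf F^*=(\mathbf I-b_1\mathbf S_1)^{-1}$ from (7). Put $n=4r$ and $h=(b_1/2)^n$. If $u,\dots,u+n$ all belong to $U$, then $\mathbf F^*_{u,u+n}\ge h$. Otherwise this entry is zero, because for large $N$ the complementary arc also contains a missing node.

Fix $\mathbf F\in\mathscr A_{k,r}$ and a representation of it in words. Then $\mathbf F_{u,u+n}=g(\xi,\omega)$ for a function $g$ that does not depend on $u$. Here $\xi$ lists the indicators of $u,\dots,u+n$, and $\omega$ lists the other indicators within distance $k(r+1)$ of them.

Each entry of a primitive depends on at most four indicators. So $g$ is a sum of functions of at most $4r<n+1$ indicators, and for every $\omega$,
$$\sum_{\xi\in\{0,1\}^{n+1}}(-1)^{|\xi|}g(\xi,\omega)=0.$$
Thus either $|g(\mathbf 1,\omega)|\le h/2$, or $|g(\xi,\omega)|\ge2^{-n-2}h$ for some $\xi\ne\mathbf 1$.

In both cases, for each $\omega$ some pattern $\xi$ gives $|\mathbf F_{u,u+n}-\mathbf F^*_{u,u+n}|\ge2^{-n-2}h$. These patterns have total frequency at least $\frac12\min\{\gamma,1-\gamma\}^{n+1}$. Hence $\|\mathbf F-\mathbf F^*\|_U\ge e^{-Cr}$. ∎
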